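# Minimal-order Appointed-time Unknown Input Observers with Prescribed Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many states an appointed-time observer needs for a prescribed accuracy under noise. The plant is linear and time-invariant, satisfies a matching condition for its unknown input, and has no invariant zeros and nonsingular noise. The observer may be time-varying and may reset its state. Every data-dependent variable that it stores is counted, and its error must be bounded by the noise of the last $\tau$ time units alone. Let $\nu\ge1$ be the number of state components that are not measured exactly. We prove that matching the optimal estimator on a window of length $h\in(0,\tau)$, in every direction and at every time $t\ge\tau$, takes exactly $\lceil \nu\tau/(\tau-h)\rceil$ states. This is the minimum over linear observers, and over continuous nonlinear observers that are differentiable in the data or satisfy the error bound incrementally. Under continuity alone, at most $\nu$ states can be saved. The minimum is attained by one information filter with bounded gains and rank-one resets. The result is applied to attack-free consensus protocols.

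**Keywords:** Appointed-time unknown input observer, minimal order, finite-memory filter, noise gain, attack-free protocol

## 1 Introduction

State estimation for linear systems rests on two constructions of the 1960s. The Kalman filter [Kalman, 1960] aims at the best accuracy, and the Luenberger observer [Luenberger, 1964] aims at a low order. Unknown input observers extend these ideas to plants with faults, attacks or unmeasured interconnections.

We consider the model
$$
\dot x=Ax+Bu+Ew+Gv,\qquad y=Cx+Du+Fw+Hv, \tag{1}
$$
with state $x\in\mathbb R^n$, output $y\in\mathbb R^m$ and known input $u$. The unknown input $w$ is to be rejected exactly, and the noise $v$ is to be attenuated.

The theory of asymptotic unknown input observers is classical; see [Hou and Müller, 1994]. Exact estimation at a preset time $\tau$ was obtained in [Engel and Kreisselmeier, 2002] from a pair of observers and their delayed values. State resets replace the delays in [Raff and Allgöwer, 2007], and a single observer corrected by output samples is used in [Raff and Allgöwer, 2008]. Our starting point is [Lv, Li and Duan, 2022]. There the pairwise unknown input observer is reduced to $2\nu$ integrators plus delay lines, where $\nu$ is the order of the reduced asymptotic observer. That paper proves no lower bound and does not consider noise.

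The accuracy available from a finite window is the subject of finite-memory filtering [Jazwinski, 1968; Kwon, Kim and Park, 1999; Shmaliy and Simon, 2013]. The optimal filter has to store the data in its window. A familiar finite-dimensional substitute is to restart several Kalman filters in rotation. To our knowledge, it was not known whether this is an efficient use of memory, or what accuracy is possible with fewer than two full filters.

We show that order, appointed time and accuracy obey one exact law. Under Assumption 2 below, a linear observer of order $r$ with appointed time $\tau$ can be as accurate in all directions as the optimal filter with window $h>0$ if and only if
$$
\frac{\nu}{r}+\frac{h}{\tau}\le 1. \tag{2}
$$
The plant enters (2) only through $\nu$. In particular, the pairwise order $2\nu$ buys exactly half of the window. The same law holds for the nonlinear observers called regular in Definition 2, and it holds up to $\nu$ states for all observers whose state is continuous in the data.

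Here the order counts all stored data, so an ideal delay line has infinite order. As usual for time-varying filters, the clock and the data-independent gains are not counted.

The design removes one scalar from an information filter every $\tau/r$ time units, and keeps that scalar for a while before discarding it. The lower bound follows from a convexity property of the ranks of banded matrices. It uses two known devices: the link between Hankel ranks and state dimension [Dewilde and van der Veen, 1998], and the antipodal argument for continuous encoders [DeVore, Howard and Micchelli, 1989]. A related exchange of window slack for memory, for scalar sums and counted in bits, appears in [Ben Basat, Einziger and Friedman, 2018].

Section 2 proves the law for systems without unknown input. Section 3 treats unknown inputs and noise-free outputs. Section 4 gives an application to multi-agent systems, and Section 5 concludes.

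*Notations:* Symmetric matrices are compared in the semidefinite order, and $M^+$ is the Moore–Penrose inverse. The signals $u,w,v$ are piecewise continuous and right-continuous. The pair $(u,y)$ of a trajectory of (1) is called its *record*. We write $\|v\|_t^2=\int_{t-\tau}^t|v(s)|^2ds$. The *covariance* of a vector $\int\kappa(s)v(s)ds$ is $\int\kappa\kappa^Tds$, its actual covariance when $v$ is unit white noise.

## 2 Minimal-order Appointed-time Observers

### 2.1 Problem Analysis

The following two definitions apply to the general model (1).

**Definition 1.** An *observer of order* $r$ is a causal rule with state $z(t)\in\mathbb R^r$ and fixed $z(0)$, with two properties:

- For $s\le t$, both $z(t)$ and the estimate $\hat x(t)$ are determined by $s$, $t$, $z(s)$ and the record on $[s,t]$.
- For each $t$, the state $z(t)$ is continuous on every finite-dimensional linear space of records.

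Continuity prevents several real numbers from being encoded in the digits of one.

**Definition 2.** An observer *achieves* $(\tau,\Pi)$ if the error $e=\hat x-x$ of every trajectory satisfies
$$
|c^Te(t)|^2\le c^T\Pi c\,\|v\|_t^2\qquad\text{for all }t\ge\tau\text{ and all }c. \tag{3}
$$
It is *regular* if, in addition, at least one of the following holds:

- (a) For each $t\ge\tau$, the estimate $\hat x(t)$ is differentiable at zero on every finite-dimensional linear space of records.
- (b) For any two trajectories, (3) holds with $e,v$ replaced by their differences $e-e'$, $v-v'$.

Condition (3) makes the estimate exact from time $\tau$ on if there is no noise, and exact again $\tau$ time units after any disturbance ends. Linear observers are regular. If $e(t)$ is a linear integral of $v$ over $[t-\tau,t]$, then (3) says that its covariance is at most $\Pi$.

In the rest of this section we impose the following.

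**Assumption 1.** $E=0$, $F=0$, $HH^T=I$, and $(A,C)$ is observable.

Any $H$ of full row rank can be normalized in this way by scaling $y$. By observability, the filter Riccati equation
$$
AX+XA^T+GG^T=KK^T,\qquad K=XC^T+GH^T,
$$
has a solution $X\ge0$ [Lancaster and Rodman, 1995]. Put $\mathcal A=A-KC$, $\mathcal G=G-KH$, $\eta=y-Du$ and $b=Bu+K\eta$. Since the same equations will reappear in Section 3, we also write $\psi=x$, $\nu=n$, $\mathcal C=C$ and $\mathcal H=H$. Then (1) is equivalent to
$$
\dot\psi=\mathcal A\psi+b+\mathcal Gv,\qquad \eta=\mathcal C\psi+\mathcal Hv. \tag{4}
$$
Here $b$ and $\eta$ are linear in the record, $(\mathcal A,\mathcal C)$ is observable, and
$$
\mathcal H\mathcal H^T=I,\qquad \mathcal G\mathcal H^T=-X\mathcal C^T,\qquad \mathcal AX+X\mathcal A^T+\mathcal G\mathcal G^T=0. \tag{5}
$$

Consider the information filter
$$
\dot\zeta=-\mathcal A^T\zeta+\mathcal C^T\eta+Jb,\qquad \dot J=-\mathcal A^TJ-J\mathcal A+\mathcal C^T\mathcal C. \tag{6}
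$$
Its error $\tilde\zeta=\zeta-J\psi$ satisfies
$$
\dot{\tilde\zeta}=-\mathcal A^T\tilde\zeta+(\mathcal C^T\mathcal H-J\mathcal G)v. \tag{7}
$$
For symmetric $J$, (5) shows that the covariance $\Sigma$ of $\tilde\zeta$ obeys
$$
\dot\Sigma=-\mathcal A^T\Sigma-\Sigma\mathcal A+\mathcal C^T\mathcal C+\mathcal C^T\mathcal CXJ+JX\mathcal C^T\mathcal C+J\mathcal G\mathcal G^TJ.
$$
By (5) and (6), $J+JXJ$ obeys the same equation. Hence the flow preserves the identity
$$
\Sigma=J+JXJ. \tag{8}
$$

Define
$$
W(h)=\int_0^he^{-\mathcal A^Ts}\mathcal C^T\mathcal Ce^{-\mathcal As}ds,\qquad P(h)=X+W(h)^{-1}.
$$
By observability, $W(h)>0$ for $h>0$, and $P(\ell)>P(h)$ for $0<\ell<h$. If (6) is started from zero at time $t-h$, then $J(t)=W(h)$, and the estimate $J^{-1}\zeta$ has error covariance $P(h)$.

The next lemma supplies the trajectories used in all our lower bounds.

**Lemma 1.** *Let $s\ge0$, $\ell>0$ and $\theta\in\mathbb R^\nu$. There are two trajectories, both linear in $\theta$, with a common record $\omega_s(\theta)$ that vanishes on $[s,\infty)$, such that:*

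- *the first has $v=0$ on $[0,s)$, $\psi(s+\ell)=\theta$, and $\int_s^{s+\ell}|v|^2dt=\theta^TP(\ell)^{-1}\theta$;*
- *the second has $\psi=0$ and $v=0$ on $[s,\infty)$.*

**Proof.** Let $c=P(\ell)^{-1}\theta$. For $t\ge s$ put
$$
\lambda=e^{\mathcal A(t-s-\ell)}W(\ell)^{-1}c,\quad p=W(t-s)\lambda,\quad \psi=Xp+\lambda,\quad v=\mathcal G^Tp-\mathcal H^T\mathcal C\lambda .
$$
Then $\dot p=-\mathcal A^Tp+\mathcal C^T\mathcal C\lambda$. By (5), the pair $(\psi,v)$ solves (4) with $b=0$ and $\eta=0$. Moreover,
$$
\tfrac{d}{dt}(p^T\psi)=\lambda^T\mathcal C^T\mathcal C\psi+p^T\mathcal Gv=|v|^2 .
$$
Since $p(s)=0$, $p(s+\ell)=c$ and $\psi(s+\ell)=\theta$, the noise energy is $c^T\theta$. Extend this trajectory to $[0,s)$ by solving (1) backward with all inputs zero. This is the first trajectory.

For the second, keep the same record, set $v=\mathcal H^T(\eta-\mathcal C\psi)$, and solve (4) in both time directions from $\psi(s)=0$. ∎

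Lemma 1 recovers the known optimality of the window filter. Suppose that some estimator satisfies $|c^Te(t)|^2\le c^T\Pi c\int_{t-\ell}^t|v|^2$ at a time $t\ge\ell$, for all $c$ and all trajectories. Take $s=t-\ell$. The second trajectory forces the estimate to be zero. The first, with $\theta=P(\ell)c$, then gives
$$
\Pi\ge P(\ell). \tag{9}
$$
Thus $P(h)$ is the best accuracy available from a window of length $h$, whatever the memory. We ask for the least order that achieves $(\tau,P(h))$.

### 2.2 Observer Design

Fix $r>\nu$, and put $\mu=r-\nu$, $\Delta=\tau/r$ and $t_k=k\Delta$. Run (6) with $J(0)=0$. At each $t_k$, $k\ge1$, write $J_k=J(t_k^-)$ and apply the reset
$$
\sigma_k(t_k)=g_k^T\zeta(t_k^-),\quad \zeta(t_k)=(I-a_kg_k^T)\zeta(t_k^-),\quad J(t_k)=(I-a_kg_k^T)J_k, \tag{10}
$$
with vectors $a_k,g_k\in\mathbb R^\nu$ chosen below. Set
$$
a_k(t)=e^{-\mathcal A^T(t-t_k)}a_k,\quad g_k(t)=e^{\mathcal A(t-t_k)}g_k,\quad q_k(t)=e^{-\mathcal A^T(t-t_k)}J_k^Tg_k .
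$$
The scalar $\sigma_k$ evolves by $\dot\sigma_k=q_k^Tb$ on $[t_k,t_{k+\mu})$ and is then discarded. The observer therefore stores $\zeta$ and at most $\mu$ scalars, so its order is $r$.

For $t\ge\tau$ with $t\in[t_k,t_{k+1})$, the estimate is
$$
\hat\psi=\bar J^{-1}\bar\zeta,\qquad \bar\zeta=\zeta+\sum_{j=k-\mu+1}^{k}a_j(t)\sigma_j,\qquad \bar J=J+\sum_{j=k-\mu+1}^{k}a_j(t)q_j(t)^T. \tag{11}
$$
For $t<\tau$ we set $\hat\psi=0$. The vectors are chosen recursively so that
$$
g_k^Ta_k=1,\qquad g_j(t_k)^Ta_k=0\quad\text{for }\max(1,k-\nu+1)\le j<k, \tag{12}
$$
$$
g_k=J_k^{-1}a_k. \tag{13}
$$
None of these coefficients depends on the data.

**Theorem 1.** *Suppose that Assumption 1 holds, and let $\tau>0$ and $r>\nu$. The observer (6), (10)–(13) is well defined and has bounded coefficients. From every initial state it achieves $\big(\tau,P(\tau(1-\nu/r))\big)$.*

**Proof.** *Step 1: the observer is well defined.* If $J(t_{k-1})$ is symmetric and positive semidefinite, then $J_k\ge W(\Delta)>0$. The homogeneous equations in (12) number at most $\nu-1$, so they have a solution $a_k\ne0$. Scale it so that $a_k^TJ_k^{-1}a_k=1$, and define $g_k$ by (13). With $Q_k=I-a_kg_k^T$, we get
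$$
J(t_k)=Q_kJ_k=J_k-a_ka_k^T=Q_kJ_kQ_k^T\ge0, \tag{14}
$$
so the recursion continues. Also $q_k(t)=a_k(t)$.

Fix $i\ge1$. For $t\ge t_i$ consider the pair
$$
\Big(\zeta+\sum_j a_j(t)\sigma_j,\ \ J+\sum_j a_j(t)q_j(t)^T\Big),
$$
summed over all $j\ge i$ with $t_j\le t$. Between resets it solves (6), and by (10) it has no jumps. Taking $i=k-\mu+1$, we see that $(\bar\zeta,\bar J)(t)$ is the value of the *reset-free* filter (6) started from $(\zeta,J)(t_i^-)$. Since $J_i\ge W(\Delta)$,
$$
\bar J(t)\ge W(t-t_{i-1})\ge W(\mu\Delta)>0. \tag{15}
$$

*Step 2: the memory is finite.* Put $\tilde\sigma_j=\sigma_j-q_j^T\psi$. The errors obey (7) together with
$$
\tilde\zeta(t_j)=Q_j\tilde\zeta(t_j^-),\qquad \tilde\sigma_j(t_j)=g_j^T\tilde\zeta(t_j^-),\qquad \dot{\tilde\sigma}_j=-q_j^T\mathcal Gv .
$$
Furthermore $\hat\psi-\psi=\bar J^{-1}\big(\tilde\zeta+\sum_j a_j(t)\tilde\sigma_j\big)$, with the sum as in (11).

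For any $\nu$ consecutive indices, the matrix $[g_j(t)^Ta_l(t)]$ is independent of $t$. By (12) it is triangular with unit diagonal. Hence any $\nu$ consecutive vectors $g_j(t)$ form a basis.

Suppose that $v=0$ from some time $s\in[t_{i-1},t_i)$ on, with arbitrary errors at time $s$. For $j\ge i$, the scalar $g_j(t)^T\tilde\zeta(t)$ is constant between resets. It becomes zero at $t_j$, and by (12) the next $\nu-1$ resets leave it unchanged. So $\tilde\zeta(t_{i+\nu-1})$ is orthogonal to a basis, and $\tilde\zeta$ vanishes from then on.

It follows that $\tilde\sigma_j=0$ for $j\ge i+\nu$. Only these indices occur in (11) once $t\ge t_{i+r-1}$, and $t_{i+r-1}\le s+\tau$. By linearity, the estimation error at any $t\ge\tau$ is an integral of $v$ over $[t-\tau,t]$, independent of the initial states.

*Step 3: accuracy.* By Step 2 we may take $\tilde\zeta(0)=0$, so (8) holds at time zero. The resets preserve (8), because (14) gives
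$$
Q_k(J_k+J_kXJ_k)Q_k^T=J(t_k)+J(t_k)XJ(t_k).
$$
Hence (8) also holds for the reset-free filter of Step 1. The covariance of $\hat\psi-\psi$ is therefore $X+\bar J^{-1}$. By (15) it is at most $P(\mu\Delta)$, and $\mu\Delta=\tau(1-\nu/r)$.

*Step 4: boundedness.* Applying (9) with $\ell=\tau$ gives $\bar J(t)\le W(\tau)$ for $t\ge\tau$. We also have $0\le J\le\bar J$, $a_ka_k^T\le J_k$ and $J_k\ge W(\Delta)$. Together with (13) and (15), these inequalities bound every coefficient. ∎

**Remark 1.** Condition (12) makes $\nu$ successive resets erase all earlier errors. Condition (13) splits the information matrix without loss, as in (14). The two are compatible because (12) leaves a free direction at every step.

### 2.3 Observer Reconstruction with Periodic Gains

The gains above need not be periodic. Any slack in (2) allows them to be replaced by a periodic schedule.

**Theorem 2.** *Suppose that Assumption 1 holds and $0<h<\tau(1-\nu/r)$. Then $(\tau,P(h))$ is achieved by a linear observer of order $r$ with resets and bounded periodic coefficients.*

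**Proof.** Drop (13), and consider any sequence $(g_k)$ for which every $\nu$ consecutive vectors $g_j(t)$ are independent. Then (12), with all $\nu$ equations, determines $a_k$ as a continuous function of $g_{k-\nu+1},\dots,g_k$.

Step 2 above did not use (13), so it remains valid whenever $\bar J$ is invertible. It also shows that $J$ forgets its initial value after $\nu$ resets. Indeed, if $\delta J$ is the difference of two solutions, the columns of $\delta Je^{\mathcal At}$ obey the noise-free equations of $\tilde\zeta$.

Put $L=3r$ and $\gamma_k=(g_{k-L+1},\dots,g_k)$. It follows that, for $t\in[t_k,t_{k+1})$, both $\bar J(t)$ and the covariance of $\bar\zeta-\bar J\psi$ are fixed continuous functions of $\gamma_k$ and of $t-t_k\in[0,\Delta]$.

For the sequence of Theorem 1, the tuples $\gamma_k$, $k\ge L$, have compact closure. Independence persists on this closure, because the $a_j$ are bounded and $\det[g_j(t)^Ta_l(t)]=1$.

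Given $\varepsilon>0$, choose $k_1\ge L$ and $k_2\ge k_1+L$ with $|\gamma_{k_1}-\gamma_{k_2}|<\varepsilon$. Repeat $g_{k_1+1},\dots,g_{k_2}$ periodically over all integers. Every $L$-tuple of the new sequence is within $\varepsilon$ of an $L$-tuple of the old one. The new $a_k$ are periodic, and so is the unique solution $J$ on the whole time axis.

By uniform continuity and (15), the new $\bar J$ has a bounded inverse for small $\varepsilon$. The new error covariance is at most $P(\mu\Delta)+o(1)I$ as $\varepsilon\to0$, uniformly in $t$. Since $P(\mu\Delta)<P(h)$, a small $\varepsilon$ suffices. ∎

### 2.4 Minimality of the Order

The following lower bound holds for an arbitrary accuracy specification.

**Theorem 3.** *Suppose that Assumption 1 holds and that an observer of order $r$ achieves $(\tau,\Pi)$. Let $0<\ell<\tau$, and let $d$ be the number of positive eigenvalues of $P(\ell)-\Pi$. Then:*

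1. *$r\ge d\,\lfloor\tau/(\tau-\ell)\rfloor$;*
2. *if the observer is regular, $r\ge d\,\tau/(\tau-\ell)$.*

The proof uses the Borsuk–Ulam theorem: a continuous map from the unit sphere of a space of dimension greater than $r$ into $\mathbb R^r$ takes equal values at two antipodal points. It also needs a lemma on banded matrices.

**Lemma 2.** *Let $0<\alpha<\beta$ be integers, and let $\Gamma=[\Gamma_{ij}]_{i,j=1}^N$ be a block matrix such that:*

- *$\Gamma_{ij}=0$ for $i-j\ge\beta$;*
- *$\operatorname{rank}\Gamma_{j+\alpha,j}\ge d$ for $1\le j\le N-\alpha$;*
- *for every $k$, the submatrix with $i\ge k$ and $j\le k$ has rank at most $r$.*

*Then $(N-\alpha)d\le(1-\alpha/\beta)Nr$.*

**Proof.** For all integers $j,i$, let $\rho(j,i)$ be the rank of the submatrix formed by the block columns $\le j$ and the block rows $\ge i$. An empty submatrix has rank zero. Apply the Frobenius inequality
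$$
\operatorname{rank}(UM)+\operatorname{rank}(MV)\le\operatorname{rank}M+\operatorname{rank}(UMV)
$$
to this submatrix, where $U$ deletes row $i$ and $V$ deletes column $j$. It gives
$$
\rho(j,i+1)+\rho(j-1,i)\le\rho(j,i)+\rho(j-1,i+1).
$$
Put $R_\delta=\sum_{j\in\mathbb Z}\rho(j,j+\delta)$, which is a finite sum. Summing the last inequality with $i=j+\delta$ gives $2R_{\delta+1}\le R_\delta+R_{\delta+2}$, so the sequence $R_\delta$ is convex.

Since $R_\beta=0$, convexity gives $R_\alpha\le(1-\alpha/\beta)R_0$. Finally, $R_0\le Nr$ and $R_\alpha\ge(N-\alpha)d$. ∎

**Proof of Theorem 3.** Assume $d\ge1$. By (9), $\Pi>0$. Write $|\theta|_\Pi^2=\theta^T\Pi^{-1}\theta$, so that (3) reads $|\hat\psi(t)-\psi(t)|_\Pi\le\|v\|_t$. Simultaneous diagonalization of $P(\ell)$ and $\Pi$ gives a subspace $\mathcal V$ of dimension $d$ such that
$$
\theta^TP(\ell)^{-1}\theta<|\theta|_\Pi^2\qquad\text{for }0\ne\theta\in\mathcal V. \tag{16}
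$$
Given times $s_1<\dots<s_N$ and $\Theta=(\theta_1,\dots,\theta_N)\in\mathcal V^N$, use Lemma 1 to form the record
$$
\omega(\Theta)=\sum_j\omega_{s_j}(\theta_j).
$$

*Part 1.* Take $N=\lfloor\tau/(\tau-\ell)\rfloor$ and $s_j=\tau+j(\tau-\ell)$. If $r<Nd$, there is $\Theta\ne0$ such that $\omega(\Theta)$ and $\omega(-\Theta)$ give the same $z(s_N)$. Both records vanish from $s_N$ on, so they give the same estimates from then on.

Let $j$ be the largest index with $\theta_j\neq0$, and put $t=s_j+\ell$. Then $t\ge s_N$, because $(N-1)(\tau-\ell)\le\ell$. Also $t-\tau\ge s_i$ for all $i<j$.

Generate $\omega(\Theta)$ by using the first trajectory of Lemma 1 for the index $j$, and the second for the earlier indices. Their sum has $\psi(t)=\theta_j$ and $\|v\|_t^2=\theta_j^TP(\ell)^{-1}\theta_j$. Its negative generates $\omega(-\Theta)$. The common estimate therefore satisfies
$$
2|\theta_j|_\Pi\le|\hat\psi(t)-\theta_j|_\Pi+|\hat\psi(t)+\theta_j|_\Pi\le2\|v\|_t ,
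$$
which contradicts (16).

*Part 2.* Inequality (16) survives small changes of $\ell$. It therefore suffices to treat $\ell=\alpha\tau/\beta$ with integers $0<\alpha<\beta$. Take any $N$ and $s_j=\tau+j\tau/\beta$. Let $f_i(\Theta)$ be the estimate at time $s_i$ under the record $\omega(\Theta)$.

In case (a) of Definition 2, put $\Theta^*=0$; then $f_i(0)=0$ by (3). In case (b), the map $f=(f_1,\dots,f_N)$ is Lipschitz, and by Rademacher's theorem we may choose a point $\Theta^*$ where it is differentiable. In both cases, every trajectory $(\psi,v)$ with record $\omega(\Theta)$ satisfies
$$
|f_i(\Theta^*+\Theta)-f_i(\Theta^*)-\psi(s_i)|_\Pi\le\|v\|_{s_i}. \tag{17}
$$
We check the three conditions of Lemma 2 for $\Gamma_{ij}=\partial f_i/\partial\theta_j$, evaluated at $\Theta^*$.

First, let only $\theta_j$ be nonzero. If $i-j\ge\beta$, then $s_i-\tau\ge s_j$. The second trajectory of Lemma 1 and (17) give $\Gamma_{ij}=0$.

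Second, take $i=j+\alpha$ and use the first trajectory. Differentiating in (17) and using (16) gives
$$
|\Gamma_{j+\alpha,j}\theta-\theta|_\Pi<|\theta|_\Pi\qquad\text{for }0\ne\theta\in\mathcal V.
$$
So $\Gamma_{j+\alpha,j}$ is injective and has rank $d$.

Third, suppose that the submatrix with $i\ge k$ and $j\le k$ has rank greater than $r$. It is then injective on an $(r+1)$-dimensional space of vectors $\Theta$ supported on the indices $j\le k$. For every $\varepsilon>0$, that space contains a unit vector $\Theta_\varepsilon$ such that the records $\omega(\Theta^*\pm\varepsilon\Theta_\varepsilon)$ give the same $z(s_k)$. These records agree on $[s_k,\infty)$, so
$$
f_i(\Theta^*+\varepsilon\Theta_\varepsilon)-f_i(\Theta^*-\varepsilon\Theta_\varepsilon)=0\qquad\text{for all }i\ge k.
$$
Divide by $2\varepsilon$, and let $\varepsilon\to0$ along a sequence on which $\Theta_\varepsilon$ converges. The limit is a unit vector of that space in the kernel of the submatrix, a contradiction.

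Lemma 2 now gives $(N-\alpha)d\le(1-\ell/\tau)Nr$. Letting $N\to\infty$ completes the proof. ∎

**Theorem 4.** *Suppose that Assumption 1 holds and $0<h<\tau$. The least order of a regular observer that achieves $(\tau,P(h))$ is*
$$
r^*=\left\lceil\frac{\nu\tau}{\tau-h}\right\rceil .
$$
*Without regularity, the order is still at least $\nu\big(\lceil\tau/(\tau-h)\rceil-1\big)\ge r^*-\nu$. No observer of finite order achieves $(\tau,P(\tau))$.*

**Proof.** Theorem 1 attains $r^*$, since $\tau(1-\nu/r^*)\ge h$. For the lower bounds, apply Theorem 3 with $\Pi=P(h)$ and $\ell<h$, so that $d=\nu$, and let $\ell\uparrow h$. For $h=\tau$, the bound in Part 1 tends to infinity. ∎

**Remark 2.** The law has a simple reading. A stored direction may live for at most $\tau$, and it carries data older than $h$ for at most $\tau-h$ of that time. To improve on $P(h)$ in every direction, $\nu$ such directions must be present at all times. A bank of $k\ge2$ Kalman filters restarted in rotation has $r=k\nu$ and $h=\tau(1-1/k)$, so Theorem 4 shows that its window cannot be lengthened. Theorem 1 fills in all other orders above $\nu$.

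**Remark 3.** Theorem 4 concerns accuracy in all directions at once. Let $\gamma_r^2$ be the infimum of those $\gamma^2$ for which a regular observer of order $r>\nu$ achieves $(\tau,\gamma^2I)$. With eigenvalues $\lambda_i$ in decreasing order, Theorems 1 and 3 give
$$
\max_{1\le i\le\nu}\lambda_i\big(P(\tau(1-i/r))\big)\le\gamma_r^2\le\lambda_1\big(P(\tau(1-\nu/r))\big).
$$
These bounds need not coincide, but they do when $P(h)$ is a multiple of the identity. For $\dot x=u+v_1$, $y=x+v_2$ in $\mathbb R^n$, we have $P(h)=\coth(h)I$, and hence $\gamma_r^2=\coth(\tau(1-n/r))$.

## 3 Appointed-time Unknown Input Observers

### 3.1 Model Reconfiguration

We return to the general model (1). After redundant outputs are removed, an invertible transformation splits $y-Du$ into
$$
y_1=C_1x+F_1w+H_1v,\qquad y_2=C_2x,
$$
where $[F_1\ \ H_1]$ and $C_2$ have full row rank. Either part may be absent. The number of state components not measured exactly is
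$$
\nu=n-\operatorname{rank}C_2=n-\operatorname{rank}[C\ \ F\ \ H]+\operatorname{rank}[F\ \ H]. \tag{18}
$$
Choose $T$ such that $\begin{bmatrix}T\\C_2\end{bmatrix}$ is invertible, and write its inverse as $[S\ \ \bar S]$. With $\psi=Tx$, we have $x=S\psi+\bar Sy_2$ and
$$
\bar y:=\begin{bmatrix}y_1-C_1\bar Sy_2\\ \dot y_2-C_2A\bar Sy_2-C_2Bu\end{bmatrix}=\bar C\psi+\bar Fw+\bar Hv, \tag{19}
$$
where
$$
\bar C=\begin{bmatrix}C_1S\\C_2AS\end{bmatrix},\qquad \bar F=\begin{bmatrix}F_1\\C_2E\end{bmatrix},\qquad \bar H=\begin{bmatrix}H_1\\C_2G\end{bmatrix}.
$$

**Assumption 2.** $\nu\ge1$, and:

- 1° $\ker\bar F\subseteq\ker E$;
- 2° $\operatorname{rank}\begin{bmatrix}A-sI&E\\C&F\end{bmatrix}=n+\operatorname{rank}\begin{bmatrix}E\\F\end{bmatrix}$ for all $s\in\mathbb C$;
- 3° $[\bar F\ \ \bar H]$ has full row rank.

**Remark 4.** For $H=0$, conditions 1° and 2° are equivalent to Assumption 1 of [Lv, Li and Duan, 2022], and $2\nu$ is the number of integrators used there. Condition 3° makes the filtering problem nonsingular. It holds if $[F\ \ H]$ has full row rank, and also if $G$ has full row rank and $GH^T=0$.

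The next reduction combines the decoupling of [Hou and Müller, 1994] with the treatment of exact outputs in [Bryson and Johansen, 1965].

**Lemma 3.** *Under Assumption 2, $\psi$ obeys a model (4) that satisfies (5), with $X\ge0$ and $(\mathcal A,\mathcal C)$ observable. The signals $b$ and $\eta$ are constant linear combinations of $u$, $y$ and $\dot y_2$. Conversely, given a record, every solution $(\psi,v)$ of the corresponding equations (4) comes from a trajectory of (1) with that record.*

**Proof.** Let $U$ have full row rank and $\ker U=\operatorname{im}\bar F$. By 3°, $U\bar H$ has full row rank, so we may scale $U$ to get $U\bar H\bar H^TU^T=I$. Put $\eta=U\bar y$, $\mathcal C=U\bar C$ and $\mathcal H=U\bar H$.

By 1°, $E=E\bar F^+\bar F$, so (19) gives $Ew=E\bar F^+(\bar y-\bar C\psi-\bar Hv)$. Therefore
$$
\dot\psi=A_0\psi+b_0+G_0v,\qquad \eta=\mathcal C\psi+\mathcal Hv, \tag{20}
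$$
where
$$
A_0=T(AS-E\bar F^+\bar C),\quad G_0=T(G-E\bar F^+\bar H),\quad b_0=T(A\bar Sy_2+Bu+E\bar F^+\bar y).
$$

Conversely, if (20) holds, then $\bar y-\bar C\psi-\bar Hv\in\operatorname{im}\bar F$. The choice $w=\bar F^+(\bar y-\bar C\psi-\bar Hv)$ restores (19) and the equation for $T\dot x$. Hence $x=S\psi+\bar Sy_2$ solves (1).

To check observability, let $A_0\psi_0=s\psi_0$ and $\mathcal C\psi_0=0$. Then $(S\psi_0,-\bar F^+\bar C\psi_0)$ lies in the kernel of the matrix in 2°. By 2°, that kernel is $\{0\}\times(\ker E\cap\ker F)$, so $\psi_0=0$. Thus $(A_0,\mathcal C)$ is observable, and the Riccati transformation of Section 2.1 turns (20) into (4) and (5). ∎

### 3.2 Minimal-order Observer Design

Define $P(h)$ from this model. By the converse part of Lemma 3, Lemma 1 remains valid. Its two trajectories now reach $x=S\theta$ and $x=0$. The argument for (9), with $\theta=P(h)S^Tc$, shows that $SP(h)S^T$ is the best accuracy for $x$ available from a window of length $h$.

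**Theorem 5.** *Suppose that Assumption 2 holds, let $\nu$ be given by (18), and let $0<h<\tau$. The least order of a regular observer for (1) that achieves $(\tau,SP(h)S^T)$ is*
$$
r^*=\left\lceil\frac{\nu\tau}{\tau-h}\right\rceil .
$$
*It is attained by a linear observer with resets and bounded coefficients, which uses neither delays nor derivatives of the data. The coefficients can be chosen periodic if $\nu\tau/(\tau-h)$ is not an integer, and with one more state if it is. Without regularity, the order is at least $r^*-\nu$.*

**Proof.** The proofs of Theorems 1–3 use only (4), (5), observability and Lemma 1. They therefore apply to the estimation of $\psi$ from the record.

For the lower bounds, suppose that $\hat x$ achieves $(\tau,SP(h)S^T)$. Since $TS=I$, the estimate $T\hat x$ of $\psi$ achieves $(\tau,P(h))$, and it inherits regularity. The bounds follow as in Theorem 4.

For the upper bound, take $\hat\psi$ from Theorem 1 or Theorem 2, and put $\hat x=S\hat\psi+\bar Sy_2$. Then $\hat x-x=S(\hat\psi-\psi)$, which gives the stated accuracy.

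It remains to remove $\dot y_2$. Collect $\zeta$ and the stored scalars in $\chi\in\mathbb R^r$. Its equations have the form
$$
\dot\chi=M\chi+N_1(t)\dot y_2+N_2(t)y+N_3(t)u,\qquad \chi(t_k)=\Lambda_k\chi(t_k^-).
$$
The matrix $N_1$ is built from constants, $J$ and the $q_j$. It is thus bounded, and smooth between resets with bounded derivative. The variable $z=\chi-N_1y_2$ obeys
$$
\dot z=Mz+(MN_1-\dot N_1)y_2+N_2y+N_3u,
$$
$$
z(t_k)=\Lambda_kz(t_k^-)+\big(\Lambda_kN_1(t_k^-)-N_1(t_k)\big)y_2(t_k),
$$
where we used the continuity of $y_2$. The estimate is a linear function of $z$ and $y_2$. Order, boundedness and periodicity are unchanged. ∎

**Remark 5.** If only exactness is required, one may take $G=I$ and $H=0$ as design parameters. The observer then exists under the two conditions of [Lv, Li and Duan, 2022], for every $\tau>0$ and every order $r>\nu$. It needs a clock and resets in place of delay lines.

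## 4 Applications on Attack-free Protocol Design

Consider identical agents
$$
\dot x_i=Ax_i+Bu_i+Gv_i,\qquad y_i=Cx_i,
$$
on a directed graph with Laplacian $[l_{ij}]$. In an attack-free protocol, agent $i$ measures $\sum_jl_{ij}y_j$ and receives no messages. Its consensus error $\xi_i=\sum_jl_{ij}x_j$ obeys
$$
\dot\xi_i=A\xi_i+Bw_i+G\bar v_i,\qquad \sum_jl_{ij}y_j=C\xi_i, \tag{21}
$$
where $w_i=\sum_jl_{ij}u_j$ and $\bar v_i=\sum_jl_{ij}v_j$. Following [Lv, Li and Duan, 2022], we treat $w_i$ as an arbitrary unknown input.

**Corollary 1.** *Suppose that $C$ has full row rank $m<n$, $G$ has full row rank, $\operatorname{rank}CB=\operatorname{rank}B$, and condition 2° holds with $E=B$ and $F=0$. For $0<h<\tau$, the least order of a regular observer for (21) that achieves $(\tau,SP(h)S^T)$ is $\lceil(n-m)\tau/(\tau-h)\rceil$. It is attained by an observer that does not depend on the graph.*

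**Proof.** Model (21) satisfies Assumption 2 with $\nu=n-m$, and its matrices do not involve the graph. Apply Theorem 5. ∎

Without noise, $\hat\xi_i=\xi_i$ for $t\ge\tau$. Any protocol that reaches consensus from all initial states using $\xi_i$ therefore still does so when it is driven by $\hat\xi_i$ and switched on at time $\tau$.

**Example 1.** Take the agents of [Lv, Li and Duan, 2022], with noise added through $G=I_3$:
$$
A=\begin{bmatrix}0&1&0\\1&-1&1\\0&-8&1\end{bmatrix},\qquad B=\begin{bmatrix}0\\0\\1\end{bmatrix},\qquad C=\begin{bmatrix}1&0&0\\0&0&1\end{bmatrix}.
$$
Here $\nu=1$, and $\psi$ is the second component of $\xi_i$. In (20) we have $A_0=-1$, $\mathcal C=1$, $G_0=[0\ 1\ 0]$ and $\mathcal H=[1\ 0\ 0]$. Hence $X=\sqrt2-1$, $\mathcal A=-\sqrt2$, and
$$
P(h)=\sqrt2\coth(\sqrt2h)-1 .
$$
The least squared noise gain of a regular observer of order $r\ge2$ is exactly $P(\tau(1-1/r))$. For $\tau=1$, the values are as follows.

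| Order $r$ | 2 | 3 | 4 | $r\to\infty$ |
|---|---|---|---|---|
| Least squared gain | 1.323 | 0.920 | 0.799 | 0.592 |

No finite order attains the last value.

## 5 Conclusion

For linear plants satisfying Assumption 2, a regular observer of order $r$ with appointed time $\tau$ can match the optimal filter with window $h>0$ in all directions exactly when $\nu/r+h/\tau\le1$. One information filter with rank-one resets attains this boundary at every order $r>\nu$. Two questions remain open: whether non-regular continuous observers can save any of the at most $\nu$ states that our bound allows, and what the exact optimum is for a scalar criterion when the bounds of Remark 3 differ.

## References

- Ben Basat, R., Einziger, G. and Friedman, R. (2018). Give me some slack: efficient network measurements. *Proc. MFCS*.
- Bryson, A. E. and Johansen, D. E. (1965). Linear filtering for time-varying systems using measurements containing colored noise. *IEEE Trans. Automatic Control*, 10(1).
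- DeVore, R. A., Howard, R. and Micchelli, C. (1989). Optimal nonlinear approximation. *Manuscripta Mathematica*, 63.
- Dewilde, P. and van der Veen, A.-J. (1998). *Time-Varying Systems and Computations*. Kluwer.
- Engel, R. and Kreisselmeier, G. (2002). A continuous-time observer which converges in finite time. *IEEE Trans. Automatic Control*, 47(7).
- Hou, M. and Müller, P. C. (1994). Disturbance decoupled observer design: a unified viewpoint. *IEEE Trans. Automatic Control*, 39(6).
- Jazwinski, A. H. (1968). Limited memory optimal filtering. *IEEE Trans. Automatic Control*, 13(5).
- Kalman, R. E. (1960). A new approach to linear filtering and prediction problems. *J. Basic Engineering*, 82(1).
- Kwon, W. H., Kim, P. S. and Park, P. (1999). A receding horizon Kalman FIR filter for linear continuous-time systems. *IEEE Trans. Automatic Control*, 44(11).
- Lancaster, P. and Rodman, L. (1995). *Algebraic Riccati Equations*. Oxford University Press.
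- Luenberger, D. G. (1964). Observing the state of a linear system. *IEEE Trans. Military Electronics*, 8(2).
- Lv, Y., Li, Z. and Duan, Z. (2022). Minimal-order appointed-time unknown input observers: design and applications. arXiv:2210.02700.
- Raff, T. and Allgöwer, F. (2007). An impulsive observer that estimates the exact state of a linear continuous-time system in predetermined finite time. *Proc. Mediterranean Conference on Control and Automation*.
- Raff, T. and Allgöwer, F. (2008). An observer that converges in finite time due to measurement-based state updates. *Proc. IFAC World Congress*.
- Shmaliy, Y. S. and Simon, D. (2013). Iterative unbiased FIR state estimation: a review of algorithms. *EURASIP J. Advances in Signal Processing*, 2013:113.
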